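# Comparing monotone regression curves – minimax rates for the area between them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two regression curves by the area between them, without a parametric model. The curves are monotone with values in a known interval, the covariates are uniform on $[0,1]^d$, and the error variances are bounded by a known constant. The minimax rate for estimating the area is shown to be $r_n=n^{-1/(d+2)}(\log n)^{-(d+1)/(d+2)}$. To establish equivalence whenever the true area is at most $\delta$, the margin must exceed $\delta$ by an amount of order $n^{-2/(d+4)}+(r_n\min\{\delta,r_n\})^{1/2}$. This amount also suffices, except in a narrow window of values of $\delta$, where at most a further factor $\sqrt{\log n}$ is needed. One confidence interval, valid for all monotone pairs, attains these upper bounds. The area depends only on the difference of the curves, yet for $d=1$ and a range of $\delta$, tests that use only differences of paired responses lose a power of $n$.

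**Keywords:** equivalence testing, comparison of curves, monotone regression, non-smooth functionals, minimax rates

**AMS Subject classification:** 62G10; 62G15; 62C20

## 1 Introduction

To show that two treatments have practically the same dose-response relation, one fixes a distance between the regression curves $m_1,m_2$ and a margin $\epsilon$, and tries to reject the hypothesis that the distance is at least $\epsilon$. Liu et al. (2009), Gsteiger et al. (2011) and Dette et al. (2018) developed such tests for the maximal deviation. Bastian et al. (2023) proposed to use the area $d_1=\int_{\mathcal X}|m_1-m_2|\,dx$ instead, and to test

$$H_0:d_1\ge\epsilon\qquad\text{versus}\qquad H_1:d_1<\epsilon. \tag{1.1}$$

Their tests and confidence intervals require correctly specified parametric models and are justified for fixed curves as the sample size grows. The main obstacle in their work is that the area is not differentiable when the set $\mathcal N$ on which the curves coincide has positive measure.

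Often all that is known about a dose-response curve is that it increases. Tests for the exact equality of monotone curves are available (Durot et al., 2013). To our knowledge, it has not been determined how well the area can be estimated under monotonicity alone, or which margins in (1.1) are attainable.

The obvious approach is to pass to the difference $f=m_1-m_2$. For a scalar covariate, $f$ is an arbitrary function of bounded variation. Lepski et al. (1999) initiated the estimation of $L^1$-norms in white noise, and Han, Jiao and Mukherjee (2020) obtained the minimax rate $(n\log n)^{-s/(2s+1)}$ over Besov balls $B^s_{p,\infty}$ with $p<\infty$. Bounded variation corresponds to $s=p=1$, which suggests the rate $(n\log n)^{-1/3}$. Distinguishing a small norm from a larger one is called tolerant testing. Its rates were found up to logarithmic factors by Canonne et al. (2022) for discrete distributions and by Kania et al. (2025) in Gaussian models.

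We show that passing to the difference loses information. The difference can change quickly only where one of the curves rises steeply, and the individual samples say something about where this happens. As a result, the minimax rate for a scalar covariate is $n^{-1/3}(\log n)^{-2/3}$, and in the testing problem the gain can be a power of $n$. The curves may have jumps, the errors need only a known variance bound, and the covariate, assumed uniform, may have any fixed dimension.

Several ingredients are borrowed. Unbiased estimation of approximating polynomials, and lower bounds by moment matching, go back to Lepski et al. (1999) and Cai and Low (2011). Han, Jiao, Weissman and Wu (2020) give a lower bound with an analogous logarithmic factor for the entropy of a Hölder density. Our priors use a reweighting device as in Wu and Yang (2019). The rate $n^{-2/(d+4)}$ is the classical detection rate for smoothness one (Ingster and Suslina, 2003), and our pilot band is a crude relative of those of Dümbgen (2003).

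The new step is to write each curve as a sum of *nonnegative* increments over dyadic scales. The fine increments are small on average, so they lie near an endpoint of their range, where polynomial approximation is more accurate (DeVore and Lorentz, 1993). The way this is exploited was suggested by amplitude estimation (Brassard et al., 2002) and multilevel Monte Carlo (Giles, 2008).

Section 2 states the minimax rates. Section 3 constructs the estimator, the confidence interval and the test. All proofs are in Section 4.

## 2 Comparing the area between monotone curves

We observe

$$Y_{\ell,i}=m_\ell(X_{\ell,i})+\eta_{\ell,i},\qquad i=1,\dots,n,\quad \ell=1,2, \tag{2.1}$$

and denote by $\mathcal P$ the class of distributions satisfying the following conditions.

**Assumption 1.** The functions $m_1,m_2:[0,1]^d\to[0,1]$ are measurable and nondecreasing in each coordinate.

**Assumption 2.** The vectors $(X_{1,i},\eta_{1,i},X_{2,i},\eta_{2,i})$ are independent and identically distributed, and each $X_{\ell,i}$ is uniform on $[0,1]^d$.

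**Assumption 3.** $\mathbb E[\eta_{\ell,i}\mid X_{\ell,i}]=0$ and $\mathbb E[\eta_{\ell,i}^2\mid X_{\ell,i}]\le\sigma^2$ for a known $\sigma>0$.

Both independent and paired samples are covered. Let $\mathcal X\subset[0,1]^d$ be a finite union of dyadic cubes, let $\lambda$ be Lebesgue measure, and put

$$f=m_1-m_2,\qquad d_1=\int_{\mathcal X}|f|\,dx,\qquad\mathcal N=\{x\in\mathcal X:f(x)=0\}.$$

In this section $\mathcal X=[0,1]^d$.

Fix $\alpha\in(0,1/4)$. Define $\rho_n(\delta)$ as the infimum of all $\rho>0$ for which some test, possibly randomized, rejects

- with probability at most $\alpha$ under every $P\in\mathcal P$ with $d_1\ge\delta+\rho$, and
- with probability at least $1-\alpha$ under every $P\in\mathcal P$ with $d_1\le\delta$.

Thus $\delta+\rho_n(\delta)$ is the smallest margin in (1.1) at which equivalence can be reliably established for all pairs with area at most $\delta$. Exchanging the two decisions shows that $\rho_n$ also governs tests for a relevant difference. Put

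$$h_n=\Big(\frac{\log n}{n}\Big)^{1/(d+2)},\qquad r_n=\frac{h_n}{\log n},\qquad b_n=n^{-2/(d+4)},\qquad \psi_n(\delta)=b_n+\sqrt{r_n\min\{\delta,r_n\}}.$$

**Theorem 2.1.** *Let $\gamma>0$. There are positive constants $c,C,n_0$, depending only on $d,\sigma,\alpha,\gamma$, such that the following holds for $n\ge n_0$.*

*(a) With the infimum taken over all estimators,*

$$c\,r_n\le\inf_{\hat d}\sup_{P\in\mathcal P}\big(\mathbb E(\hat d-d_1)^2\big)^{1/2}\le C\,r_n .$$

*(b) For all $0\le\delta\le1/4$,*

$$c\,\psi_n(\delta)\le\rho_n(\delta)\le C\sqrt{\log n}\;\psi_n(\delta).$$

*The upper bound holds without the factor $\sqrt{\log n}$ unless*

$$b_n^2/h_n<\delta<n^{2\gamma}\,b_n^2/r_n. \tag{2.2}$$

Since $\gamma$ is arbitrary, this gives the exact order of $\rho_n(n^{-a})$, logarithms included, for all exponents $a>0$ but one.

For the next result, let $d=1$ and $X_{1,i}=X_{2,i}=X_i$, and let the errors be independent $N(0,\sigma^2)$ variables, independent of the covariates. Define $\rho_n^{\rm diff}(\delta)$ like $\rho_n(\delta)$, but for tests that use only $(X_i,\,Y_{1,i}-Y_{2,i})$, $i\le n$, and that need to work only in this submodel.

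**Theorem 2.2.** *There are $c,n_0>0$, depending only on $\sigma$, such that for $n\ge n_0$ and $n^{-1/2}\le\delta\le1/4$,*

$$\rho_n^{\rm diff}(\delta)\ge c\min\Big\{\Big(\frac{\delta^2}{n\log n}\Big)^{1/5},\ (n\log n)^{-1/3}\Big\}.$$

These exponents are the ones suggested by the sequence model bounds of Kania et al. (2025). Their interest lies in the comparison with Theorem 2.1, given in Table 1.

| $\delta=n^{-a}$ | order of $\rho_n(\delta)$ | lower bound for $\rho_n^{\rm diff}(\delta)$ |
|---|---|---|
| $7/15<a<1/2$ | $n^{-2/5}$ | $n^{-(2a+1)/5}(\log n)^{-1/5}$ |
| $1/3<a<7/15$ | $n^{-(3a+1)/6}(\log n)^{-1/3}$ | $n^{-(2a+1)/5}(\log n)^{-1/5}$ |
| $0<a\le1/3$ | $n^{-1/3}(\log n)^{-2/3}$ | $n^{-1/3}(\log n)^{-1/3}$ |

*Table 1: Rates for $d=1$. Constants may depend on $a$.*

For $1/3<a<1/2$ the loss from differencing is a power of $n$. This is so even though, given the covariates, the sums $Y_{1,i}+Y_{2,i}$ are independent of the differences, and their mean $m_1+m_2$ does not enter $d_1$.

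Some exceptional window in Theorem 2.1 is unavoidable.

**Proposition 2.3.** *Let $d=1$ and $\delta_n=b_n^2/r_n$. There is $c>0$ such that $\rho_n(\delta_n)\ge c(\log n)^{2/11}\psi_n(\delta_n)$ for all large $n$.*

We do not determine the exact order of $\rho_n$ inside (2.2).

## 3 Confidence intervals and tests

We first estimate the region in which the sign of $f$ is uncertain. Outside this region the area is a linear functional. Inside it we use a polynomial estimate of the area and two weighted quadratic statistics.

**Local averages.** Extend $m_\ell$ from $[0,1)^d$ to $\mathbb R^d$ by $0$ at points with a negative coordinate and by $1$ at all remaining points. The extension is monotone. For a half-open dyadic cube $D$ of side $t\le1$, let $|D|$ be its volume, $m_\ell[D]$ the average of $m_\ell$ over $D$, and $D^\pm=D\pm t(1,\dots,1)$. Then

$$m_\ell[D^-]\le m_\ell(x)\le m_\ell[D^+],\qquad x\in D. \tag{3.1}$$

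Write $L=\log n$. Choose powers of two $h\in[h_n,2h_n)$, $b\in[b_n,2b_n)$ and $2^J\in[L,2L)$. The dyadic cubes in $\mathcal X$ of side $h$, $2^{-J}h$ and $b$ are called *cells*, *subcells* and *bins*, respectively.

**Sample splitting.** Let $B$ be the smallest odd integer with $B\ge24L$. Form disjoint groups of consecutive indices with independent Poisson sizes. Each of the two samples is assigned two *large* groups of mean size $n/16$ and $2B$ *small* groups of mean size $n/(16B)$. If more than $n$ indices are required, we report the estimate $0$ and the interval $[0,1]$.

For a group of mean size $\mu$ assigned to sample $\ell$, put

$$Z(D)=\frac1{\mu|D|}\sum_{i\in\text{group}}Y_{\ell,i}\mathbb 1\{X_{\ell,i}\in D\}.$$

For $D$ outside the unit cube, let $Z(D)$ be the known value $m_\ell[D]$. Finally, put $v(D)=2\{16B(1+\sigma^2)/(n|D|)\}^{1/2}$.

---

**Algorithm 1: Pilot band and estimate of $\mathcal N$**

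(1) For every cell or subcell $D$ and $\ell=1,2$, take medians over the first $B$ small groups of sample $\ell$ and put

$$l_\ell(D)=\operatorname{med}Z(D^-)-v(D),\qquad u_\ell(D)=\operatorname{med}Z(D^+)+v(D).$$

(2) Put $\tilde f(D)=l_1(D)-l_2(D)$ and $A(D)=v(D)+\sum_{\ell}(u_\ell(D)-l_\ell(D))_+$.

(3) Call a cell $I$ *decided* if $|\tilde f(I)|>A(I)$. Let $\hat{\mathcal N}$ be the union of the other cells.

(4) Call a cell $I\subset\hat{\mathcal N}$ *steep* if $A(I)>hL^{1+d/2}$, and *critical* otherwise. Subcells inherit these labels.

---

**Increments.** Let $D$ be a subcell of a critical cell $I$, and let $I=D_0\supset D_1\supset\dots\supset D_J=D$ be the dyadic cubes between them. Define a vector $p(D)$ of $2(J+2)$ normalized increments by

$$p_{\ell,0}=\frac{m_\ell[I^-]-l_\ell(I)}{A(I)},\qquad p_{\ell,j}=\frac{m_\ell[D_j^-]-m_\ell[D_{j-1}^-]}{A(I)}\ \ (1\le j\le J),\qquad p_{\ell,J+1}=\frac{m_\ell[D^+]-m_\ell[D^-]}{A(I)}. \tag{3.2}$$

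Finer increments are noisier to estimate, so we give them lower polynomial degrees. For a constant $\kappa\in(0,1]$ put $K=\lceil\kappa L\rceil$ and $k_j=\lceil K2^{-j/4}\rceil$. On $[0,1]^{2(J+2)}$ define

$$\Psi_I(p)=\Big|\frac{\tilde f(I)}{A(I)}+\sum_{j=0}^J(p_{1,j}-p_{2,j})\Big|+p_{1,J+1}+p_{2,J+1},\qquad s(p)=\sum_{\ell,j}\Big(\frac{\sqrt{p_{\ell,j}}}{k_j}+\frac1{k_j^2}\Big),$$

and $\Gamma_I=1/(\Psi_I+s)$. The number $A(I)\Psi_I(p(D))$ is an upper bound for $|f|$ on $D$, and $s$ will measure the local error of polynomial approximation.

**Polynomials and their estimates.** Let $U_{\ell,j}$ be independent with densities proportional to the Jackson kernels $(\sin k_ju/\sin u)^6$ on $(-\pi/2,\pi/2)$. For a continuous function $G$ put

$$\mathcal JG(p)=\mathbb E\,G(p^*),\qquad p^*_{\ell,j}=\sin^2\big(\arcsin\sqrt{p_{\ell,j}}+U_{\ell,j}\big).$$

By Lemma 4.2, $\mathcal JG$ is a polynomial of degree at most $3k_j$ in $p_{\ell,j}$.

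Reserve $3k_j$ unused small groups of sample $\ell$ for the index $(\ell,j)$. This is possible for large $n$ because $3\sum_jk_j\le19K+3J+6\le B$. Replacing $m_\ell[\cdot]$ by $Z(\cdot)$ in (3.2) gives one estimate of $p_{\ell,j}$ from each of these groups. In each monomial of $\mathcal JG$, replace $p_{\ell,j}^\nu$ by the product of the first $\nu$ of these estimates. Denote the result by $\widehat{\mathcal JG}(D)$.

---

**Algorithm 2: Estimator and confidence interval**

(1) Let $\hat f'(D)$ be the difference of the statistics $Z(D)$ from the first large groups of samples 1 and 2. Define $\hat f''(D)$ likewise from the second large groups.

(2) With $D$ running over subcells, compute

$$\hat S=\sum_{I\text{ decided}}|I|\operatorname{sgn}(\tilde f(I))\,\hat f'(I),$$

$$\hat T=\sum_{D\text{ steep}}|D|\,|\tilde f(D)|+\sum_{I\text{ critical}}\sum_{D\subset I}|D|\,A(I)\,\widehat{\mathcal J\Psi_I}(D),$$

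$$\hat R=\sum_{D\text{ steep}}|D|\,A(D)+\frac1L\sum_{I\text{ critical}}|I|\,A(I).$$

Let $\hat d_1$ be $\hat S+\hat T$, truncated to $[0,1]$.

(3) On a subcell $D$ of a cell $I\subset\hat{\mathcal N}$ define the weights

$$\hat W_0=\frac1{A(I)},\qquad \hat W_1=\begin{cases}1/\{|\tilde f(D)|+A(D)\},& I\text{ steep},\\ \widehat{\mathcal J\Gamma_I}(D)/A(I),& I\text{ critical}.\end{cases}$$

For $k=0,1$ put $\hat Q_k=\sum_F|F|\,\hat f'(F)\hat f''(F)\hat W_k(F)$, summed over the bins $F\subset\hat{\mathcal N}$.

(4) For a constant $C_*$ put

$$\hat M_0=C_*\Big(b+\sqrt{h(\hat Q_0)_+}\Big),\qquad \hat M_1=C_*\Big(n^\gamma b+(\hat Q_1)_++\sqrt{r_n(\hat Q_1)_+}\Big).$$

(5) The interval $\hat I_n$ consists of all numbers $\hat S+y+z$ with

$$|y|\le C_*n^{-1/2},\qquad|z-\hat T|\le C_*(n^{-1/2}+\hat R),\qquad0\le z\le\min\{\hat M_0,\hat M_1\}.$$

---

We reject $H_0$ in (1.1) if $\hat I_n\subset(-\infty,\epsilon)$.

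**Theorem 3.1.** *Let $0<\gamma\le1/16$. There are constants $\kappa,C_*,C,n_0$, depending only on $d,\sigma,\alpha,\gamma,\mathcal X$, with the following property. For $n\ge n_0$ and every $P\in\mathcal P$, we have $\mathbb E(\hat d_1-d_1)^2\le Cr_n^2$. Moreover, with probability at least $1-\alpha$, the interval $\hat I_n$ contains $d_1$ and has length at most*

$$C\min\Big\{r_n,\ \ b_n+\sqrt{h_nd_1},\ \ n^\gamma b_n+\sqrt{r_nd_1}\Big\}. \tag{3.3}$$

*In particular, the test has level $\alpha$ over all of $\mathcal P$.*

No condition on $\mathcal N$ is needed. For regular pairs of curves the same interval is shorter, and its length reflects the two cases distinguished by Bastian et al. (2023).

**Theorem 3.2.** *In the setting of Theorem 3.1, let $d\le2$ and let the closure of $\mathcal X$ lie in $(0,1)^d$. Suppose that $m_1,m_2$ are Lipschitz with constant $H$ on the unit cube and that $\lambda\{x\in\mathcal X:0<|f(x)|\le t\}\le Ht$ for all $t>0$. Then, with probability at least $1-\alpha$, the length of $\hat I_n$ is at most $Cn^{-1/2}$ if $\lambda(\mathcal N)=0$, and at most $Cb_n$ if $\lambda(\mathcal N)>0$. Here $C$ and $n_0$ also depend on $H$, but the procedure does not.*

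**Remark 3.3.** The constants in our proofs are large and have not been optimized. The results concern rates, and we make no claim about performance in small samples.

## 4 Proofs

Throughout, $n$ is sufficiently large, and $\lesssim$, $\asymp$ hide constants with the dependence allowed in the statement being proved. We have $h^{d+2}\asymp L/n$ and $n^2b^{d+4}\asymp1$. Also,

$$n^{-1/2}/b,\quad b/h\quad\text{and}\quad n^{-1/2}/(b^2/h)\quad\text{are bounded by a negative power of }n. \tag{4.1}$$

For the last ratio this follows from $\frac4{d+4}-\frac1{d+2}=\frac{3d+4}{d^2+6d+8}<\frac12$. In particular, every bin lies in a subcell, and $n^{-1/2}\le b\le r_n$.

### 4.1 Two auxiliary results

Put $\omega(D)=\sum_\ell(m_\ell[D^+]-m_\ell[D^-])$.

**Lemma 4.1.** *If $D\subset I$ are dyadic cubes, then $m_\ell[I^-]\le m_\ell[D^-]\le m_\ell[D^+]\le m_\ell[I^+]$. Summing over the dyadic cubes $D\subset I$ whose side is $2^{-j}$ times that of $I$,*

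$$\sum_D|D|\,\omega(D)\le2d\,2^{-j}\,|I|\,\omega(I).$$

*In particular, the sum over all dyadic cubes of side $t$ in the unit cube is at most $4dt$.*

*Proof.* Let $I$ and $D$ have lower corners $a\le a'$ and sides $t\ge t'$, and let $V$ be uniform on the unit cube. Then $m_\ell[I^-]=\mathbb E\,m_\ell(a-tV)\le\mathbb E\,m_\ell(a'-t'V)=m_\ell[D^-]$. The inequality for $D^+$ follows in the same way from the upper corners.

The cubes $D$ split into at most $d\,2^{j(d-1)}$ diagonal chains $E_1,\dots,E_k$ with $E_{i+1}=E_i^+$. Along one chain,

$$\sum_i\big(m_\ell[E_i^+]-m_\ell[E_i^-]\big)=m_\ell[E_k^+]+m_\ell[E_k]-m_\ell[E_1]-m_\ell[E_1^-]\le2\big(m_\ell[I^+]-m_\ell[I^-]\big).$$

Sum over the chains and over $\ell$, and use $|D|=2^{-jd}|I|$. For the unit cube, $\omega=2$. ∎

**Lemma 4.2.** *(a) For continuous $G$, the function $\mathcal JG$ is a polynomial of degree at most $3k_j$ in $p_{\ell,j}$. The absolute values of its coefficients sum to at most $\|G\|_\infty\prod_{\ell,j}17^{3k_j}$.*

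*(b) Let $\Psi\ge0$ satisfy $|\Psi(p)-\Psi(p')|\le\|p-p'\|_1$. Then, for an absolute constant $C$,*

$$|\mathcal J\Psi-\Psi|\le Cs,\qquad\frac{1}{C(\Psi+s)}\le\mathcal J\Big(\frac1{\Psi+s}\Big)\le\frac C{\Psi+s}.$$

*Proof.* Write $i=(\ell,j)$ and $k_i=k_j$.

(a) The density $g_i$ of $U_i$ is an even trigonometric polynomial in $2u$ of degree $3(k_i-1)$. With $p_i=\sin^2\phi_i$, periodicity gives

$$\mathcal JG(p)=\int G\big((\sin^2t_i)_i\big)\prod_ig_i(t_i-\phi_i)\,dt,$$

where each $t_i$ runs over $(-\pi/2,\pi/2)$. This is an even trigonometric polynomial in each $2\phi_i$. It is therefore a polynomial of the stated degree in $\cos2\phi_i=1-2p_i$, and it is bounded by $\|G\|_\infty$.

Expand it in products of the Chebyshev polynomials $T_m(2p_i-1)$. Each coefficient is at most $\|G\|_\infty\prod_i2$ in absolute value. By the three-term recurrence, the absolute values of the coefficients of $T_m(2p-1)$ sum to at most $7^m$. Finally, $2\sum_{m\le3k}7^m\le17^{3k}$.

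(b) The ratio $|\sin ku/\sin u|$ is at most $\min\{k,\pi/(2|u|)\}$, and it is at least $2k/\pi$ for $|u|\le\pi/(2k)$. Hence $g_i(u)\le Ck_i(1+k_i|u|)^{-6}$, and $\zeta_i=1+k_i|U_i|$ satisfies $\mathbb E\zeta_i^3\le C$.

Put $s_i(p)=(k_i\sqrt{p_i}+1)/k_i^2$. Since $|\sqrt{p_i^*}-\sqrt{p_i}|\le|U_i|$,

$$|p_i^*-p_i|\le2\zeta_i^2s_i(p),\qquad s_i(p)/\zeta_i\le s_i(p^*)\le\zeta_is_i(p).$$

The first inequality gives $|\mathcal J\Psi-\Psi|\le Cs$.

Now put $e=\Psi+s$ and $w_i=s_i(p)/s(p)$, so that $\sum_iw_i=1$. Then $e(p^*)\le\Psi(p)+3s(p)\sum_iw_i\zeta_i^2$. Thus $\mathbb E\,e(p^*)\le Ce(p)$, and Jensen's inequality gives the lower bound for $\mathcal J(1/e)$. In the other direction,

$$e(p)\le\Psi(p^*)+3s(p)\sum_iw_i\zeta_i^2,\qquad s(p^*)\ge s(p)\sum_i\frac{w_i}{\zeta_i}\ge\frac{s(p)}{\sum_iw_i\zeta_i}.$$

Therefore

$$\frac{e(p)}{e(p^*)}\le1+3\Big(\sum_iw_i\zeta_i^2\Big)\Big(\sum_iw_i\zeta_i\Big)\le1+3\sum_iw_i\zeta_i^3 .$$

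Taking expectations gives the upper bound. ∎

### 4.2 Proof of Theorem 3.1

The total size of the groups is Poisson with mean $n/2$, so it exceeds $n$ with probability at most $2/n$. We may therefore analyse the procedure on an infinite sequence of observations and account for this event at the end.

The groups are then independent Poisson processes. Within a group, the observations with covariates in disjoint sets are independent, and

$$\mathbb EZ(D)=m_\ell[D],\qquad\operatorname{Var}Z(D)\le\frac{1+\sigma^2}{\mu|D|}. \tag{4.2}$$

For a small group the variance bound equals $v(D)^2/4$. We have $v\asymp h$ for cells and $v\asymp hL^{d/2}$ for subcells.

**Step 1: the pilot band.** By the inequalities of Chebyshev and Hoeffding, each median in Algorithm 1 misses its target by more than $v(D)$ with probability at most $e^{-B/8}\le n^{-3}$. There are fewer than $n$ medians. So the event $\mathcal E$ that none of them misses has probability at least $1-n^{-2}$.

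In Steps 1–4 we condition on pilot groups for which $\mathcal E$ holds. For every cell or subcell $D$ we then have $l_\ell(D)\le m_\ell[D^-]\le m_\ell[D^+]\le u_\ell(D)$, and consequently

$$|f-\tilde f(D)|\le A(D)\ \text{ on }D,\qquad\max\{v(D),\omega(D)\}\le A(D)\le\omega(D)+9v(D). \tag{4.3}$$

Thus $f$ has the sign of $\tilde f(I)$ on a decided cell, and $|f|\le2A(I)$ on every other cell.

Lemma 4.1 and (4.3) give $\sum_I|I|A(I)\lesssim h$. Hence the steep cells have total volume $O(L^{-1-d/2})$, and

$$\hat R\lesssim2^{-J}h+hL^{d/2}L^{-1-d/2}+h/L\lesssim r_n. \tag{4.4}$$

Put $d_0=\int_{\hat{\mathcal N}}|f|\le d_1$. By (4.2), $\hat S$ has mean $d_1-d_0$ and variance $O(1/n)$.

**Step 2: critical cells.** Let $I$ be critical, write $A=A(I)$, and let $D\subset I$ be a subcell. By Lemma 4.1, all coordinates of $p(D)$ lie in $[0,1]$. The sums in $\Psi_I$ telescope, so that $A\Psi_I(p(D))=|m_1[D^-]-m_2[D^-]|+\omega(D)$. By (3.1),

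$$|f|\le A\,\Psi_I(p(D))\le|f|+2\omega(D)\quad\text{on }D. \tag{4.5}$$

For $1\le j\le J+1$ we have $p_{\ell,j}\le\omega(D_{j-1})/A$. By Lemma 4.1 and $\omega(I)\le A$, the average of $p_{\ell,j}$ over the subcells of $I$ is at most $4d\,2^{-j}$. This also holds for $j=0$. By Jensen's inequality, the average of $s(p(D))$ is at most a constant times

$$\sum_{j=0}^{J+1}\Big(\frac{2^{-j/2}}{K2^{-j/4}}+\frac{2^{j/2}}{K^2}\Big)\lesssim\frac1L.$$

A further application of Lemma 4.1 gives

$$\sum_{D\subset I}|D|\,\big\{\omega(D)+A\,s(p(D))\big\}\lesssim\frac{|I|A}{L}. \tag{4.6}$$

The estimates of the $p_{\ell,j}$ are independent and unbiased, so $\widehat{\mathcal JG}(D)$ has mean $\mathcal JG(p(D))$. Since $A\ge v(I)$, each estimate of $p_{\ell,j}$ has $L^2$-norm at most $1+2^{jd/2}$. Lemma 4.2(a) and Minkowski's inequality yield

$$\big\|\widehat{\mathcal JG}(D)\big\|_{L^2}\le\|G\|_\infty\prod_{\ell,j}\big(34\cdot2^{jd/2}\big)^{3k_j}\le\|G\|_\infty\exp\{C_d(K+J^2)\},$$

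where $C_d$ depends only on $d$, because $\sum_j(j+1)2^{-j/4}<\infty$. Choose $\kappa=\min\{1,\gamma/(2C_d)\}$. Since $\|\Psi_I\|_\infty\le2J+5$, $\|\Gamma_I\|_\infty\le K^2$ and $J\lesssim\log L$, we obtain

$$\big\|\widehat{\mathcal JG}(D)\big\|_{L^2}\le n^\gamma\qquad\text{for }G\in\{\Psi_I,\Gamma_I\}. \tag{4.7}$$

The estimates on $I$ use only covariates in $I$ and in the adjacent cubes of side $h$. They are therefore independent of the estimates on all but at most $5^d$ cells. Hence, for $G_I=\Psi_I$ or $G_I=\Gamma_I$, and numbers $t(D)$ determined by the pilot with $|t(D)|\le4A(I)$,

$$\operatorname{Var}\Big(\sum_{I\text{ critical}}\sum_{D\subset I}|D|\,t(D)\,\widehat{\mathcal JG_I}(D)\Big)\lesssim n^{2\gamma}\sum_{I\text{ critical}}\big(|I|A(I)\big)^2\le n^{2\gamma}h^{d+1}L^{2+d/2}\hat R. \tag{4.8}$$

**Step 3: the statistic $\hat T$.** Use (4.3) on steep subcells, and Lemma 4.2(b), (4.5) and (4.6) on critical cells. This gives $|\mathbb E\hat T-d_0|\lesssim\hat R$.

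Since $2\gamma\le1/8$ and $h^{d+1}\lesssim(L/n)^{2/3}$, the bound (4.8) gives $\operatorname{Var}\hat T\lesssim n^{-1/2}\hat R$. Therefore

$$\mathbb E(\hat T-d_0)^2\lesssim(n^{-1/2}+\hat R)^2. \tag{4.9}$$

**Step 4: the quadratic statistics.** Let $W_k=\mathbb E\hat W_k$. These functions are positive and constant on subcells. We claim that on $\hat{\mathcal N}$

$$|f|\,W_k\lesssim1\quad(k=0,1),\qquad\int_{\hat{\mathcal N}}\frac1{W_0}\lesssim h,\qquad\int_{\hat{\mathcal N}}\frac1{W_1}\lesssim d_0+r_n. \tag{4.10}$$

The statements about $W_0$ follow from Step 1. On a steep subcell, (4.3) gives $|f|\le1/W_1\le|f|+2A(D)$. On a critical subcell, Lemma 4.2(b) gives $1/W_1\asymp A(I)(\Psi_I+s)(p(D))$. Now (4.4)–(4.6) prove the claim.

Let $f_b$ be obtained by averaging $f$ over each bin. Then

$$Q_k:=\mathbb E\hat Q_k=\int_{\hat{\mathcal N}}f_b^2\,W_k .$$

By (4.10), $|f_b|W_k\lesssim1$, and so $Q_k\lesssim\int_{\hat{\mathcal N}}|f_b|\le d_0$. On a bin $F$ we have $|f-f_b|\le\omega(F)$. Lemma 4.1 and the Cauchy–Schwarz inequality therefore give

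$$d_0\le4db+\Big(Q_k\int_{\hat{\mathcal N}}W_k^{-1}\Big)^{1/2}.$$

Insert (4.10), and for $k=1$ use $C\sqrt{Q_1d_0}\le d_0/2+C^2Q_1/2$. We arrive at

$$Q_0,\,Q_1\lesssim d_0,\qquad d_0\lesssim b+\sqrt{hQ_0},\qquad d_0\lesssim b+Q_1+\sqrt{r_nQ_1}. \tag{4.11}$$

It remains to bound the variances. Given $\hat W_k$, the summands of $\hat Q_k$ are independent. By (4.2), $\operatorname{Var}(\hat f'(F)\hat f''(F))\lesssim f_b^2/(nb^d)+(nb^d)^{-2}$. Hence

$$\mathbb E\operatorname{Var}(\hat Q_k\mid\hat W_k)\lesssim\frac1n\int_{\hat{\mathcal N}}f_b^2\,\mathbb E\hat W_k^2+b^4\int_{\hat{\mathcal N}}\mathbb E\hat W_k^2 .$$

By (4.3) and (4.7), $f_b^2\,\mathbb E\hat W_k^2\lesssim n^{2k\gamma}$ and $\mathbb E\hat W_k^2\lesssim n^{2k\gamma}h^{-2}$.

The conditional mean $\int_{\hat{\mathcal N}} f_b^2\hat W_k$ is not random for $k=0$. For $k=1$, apply (4.8) with $t(D)$ equal to the average of $f_b^2/A(I)$ over $D$. By (4.4), the variance of the conditional mean is $O(n^{2\gamma}L^{2+d/2}/n)$. Using (4.1), we conclude that

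$$\operatorname{Var}\hat Q_k\lesssim\big(n^{k\gamma}\,b^2/h\big)^2,\qquad k=0,1. \tag{4.12}$$

**Step 5: conclusion.** The risk bound follows from Step 1, (4.4) and (4.9), because the exceptional events have probability $O(1/n)$ and $|\hat d_1-d_1|\le1$.

Apply Chebyshev's inequality at level $\alpha/5$ to each of $\hat S,\hat T,\hat Q_0,\hat Q_1$, and add the exceptional events. With probability at least $1-\alpha$, the event $\mathcal E$ holds and

$$|\hat S-(d_1-d_0)|\lesssim n^{-1/2},\qquad|\hat T-d_0|\lesssim n^{-1/2}+\hat R,\qquad|\hat Q_k-Q_k|\lesssim n^{k\gamma}b^2/h .$$

Since $b\le r_n\le h$, it follows from (4.11) that $d_0\le\min\{\hat M_0,\hat M_1\}$ when $C_*$ is large enough. Taking $z=d_0$ in Algorithm 2 shows that $d_1\in\hat I_n$.

On the same event, (4.11) also gives

$$\hat M_0\lesssim b+\sqrt{hd_0},\qquad\hat M_1\lesssim n^\gamma b+d_0+\sqrt{r_nd_0}.$$

So the length of $\hat I_n$ is at most a constant times

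$$n^{-1/2}+\min\Big\{\hat R,\ \ b+\sqrt{hd_0},\ \ n^\gamma b+d_0+\sqrt{r_nd_0}\Big\}. \tag{4.13}$$

If $d_0\le r_n$, then $d_0\le\sqrt{r_nd_0}$, and (3.3) follows from (4.4) and $d_0\le d_1$. If $d_0>r_n$, the minimum in (3.3) equals $r_n$, and (4.4) suffices. ∎

### 4.3 Proof of Theorem 3.2

We work on the event of Step 5. For large $n$ the cubes $I^\pm$ lie in the unit cube for every cell $I$. Hence $\omega(I)\lesssim h$ and $A(I)\lesssim h$. So there are no steep cells, and $|f|\lesssim h$ on $\hat{\mathcal N}$. By assumption, $\lambda(\hat{\mathcal N}\setminus\mathcal N)\lesssim h$.

If $\lambda(\mathcal N)=0$, then $\hat R\lesssim h^2/L$, which is $O(n^{-1/2})$ for $d\le2$. In either case $d_0\lesssim h^2$, so $\sqrt{hd_0}\lesssim h^{3/2}\lesssim b$ for $d\le2$. Both claims now follow from (4.13). ∎

### 4.4 Proof of Theorem 2.1

**Upper bounds.** We may assume $\gamma\le1/16$. Theorem 3.1 gives the upper bound in (a). It also shows that $\rho_n(\delta)$ is at most (3.3) evaluated at $d_1=\delta$.

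The first two terms of (3.3) give $\rho_n(\delta)\lesssim\sqrt L\,\psi_n(\delta)$ for all $\delta$. If $\delta\le b_n^2/h_n$, the second term is at most $2b_n$. If $\delta\ge n^{2\gamma}b_n^2/r_n$, the third is at most $2\sqrt{r_n\delta}$, and we combine it with the first.

**Reduction to two priors.** Suppose that two priors on models of the form (2.1) have the following properties:

- under the first, with probability at least $0.9$, the model lies in $\mathcal P$ and $d_1\le\delta$;
- under the second, with probability at least $0.9$, the model lies in $\mathcal P$ and $d_1\ge\delta+\rho$;
- the two mixture distributions of the data have total variation distance at most $1/4$.

Then $\rho_n(\delta)\ge\rho$. Indeed, a successful test would reject with probability at least $0.75\cdot0.9$ under the first mixture and at most $0.25+0.1$ under the second, and these numbers differ by more than $1/4$.

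Let $\varphi(x)$ be the sup-norm distance from $x$ to the complement of $[0,1]^d$. For a dyadic $w\le1/2$, let $\varphi_1,\dots,\varphi_N$ be its rescaled copies on the $N=w^{-d}/2$ dyadic cubes of side $w$ in the half $\{x_1<1/2\}$ of the unit cube. For $a>0$ put

$$f_\theta=a\sum_i\theta_i\varphi_i,\qquad\theta\in[-1,1]^N.$$

If $a\le w/(4d)$ and $0\le t\le1/4$, then

$$m_2(x)=\frac18+\frac{x_1+\dots+x_d}{4d},\qquad m_1=m_2+f_\theta+2t\,\mathbb 1\{x_1\ge1/2\} \tag{4.14}$$

satisfy Assumption 1, and $d_1=t+\|f_\theta\|_1$.

**The term $b_n$.** Take $w=b$, $a=c_1b$ and $t=\delta$. Compare $\theta=0$ with independent uniform signs $\theta_i$. The areas are $\delta$ and $\delta+\frac12c_1b\int\varphi$.

Let the second sample be independent of the first, with a fixed law. Given $X_{1,i}=x$, let $Y_{1,i}$ take the values $m_1(x)-f_\theta(x)\pm\sigma$ with probabilities $(1\pm f_\theta(x)/\sigma)/2$. These two values do not depend on $\theta$, and Assumption 3 holds. The likelihood ratio of the mixture has second moment

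$$\mathbb E_{\theta,\theta'}\Big(1+\sigma^{-2}\!\int f_\theta f_{\theta'}\Big)^n\le\cosh\Big(\sigma^{-2}na^2b^d\!\int\varphi^2\Big)^N\le\exp(Cc_1^4),$$

where $\theta'$ is an independent copy of $\theta$. For small $c_1$ the total variation distance is at most $1/4$. Hence $\rho_n(\delta)\gtrsim b_n$.

**The remaining term.** We use the following priors.

**Lemma 4.3.** *Fix $C_0>0$. Suppose that $w\le1/L$, $nw^d\ge L^2$ and $nw^da^2\le C_0L$. Put*

$$K'=\big\lceil(2eC_0/\sigma^2+4)L\big\rceil,\qquad R=\frac{a}{2K'}\int\varphi .$$

*For large $n$ and $0<\delta'\le10^{-4}R$ there are priors $\pi_0,\pi_1$ for $\theta$ such that:*

*(i) $\pi_0\big(\|f_\theta\|_1\le\delta'\big)\ge0.95$ and $\pi_1\big(\|f_\theta\|_1\ge\delta'+\sqrt{\delta'R}/80\big)\ge0.95$;*

*(ii) $\mathbb E\|f_\theta\|_1\le\sqrt{\delta'R}$ under both priors;*

*(iii) for $n$ observations of $f_\theta$ at uniform covariates, with independent Gaussian errors of a fixed variance at least $\sigma^2$, the two mixtures have total variation distance at most $1/4$.*

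*Proof.* Put $q=\sqrt{\delta'/R}/10$ and $u_0=(q/K')^2$. By the extremal growth property of Chebyshev polynomials, every polynomial $g$ of degree at most $K'$ satisfies

$$|g(u_0)|\le\Big(\frac{K'+1}{K'-1}\Big)^{K'}\max_{[K'^{-2},1]}|g|\le9\max_{[K'^{-2},1]}|g|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[K'^{-2},1]$ of total variation at most $9$ with $g(u_0)=\int g\,d\nu$ for all these $g$. The measure $\beta(du)=(u_0/u)\,\nu(du)$ satisfies

$$\int u^k\,d\beta=u_0^k\ \ (1\le k\le K'),\qquad\int d|\beta|\le9q^2\le1,\qquad\int\sqrt u\,d|\beta|\le9q^2/K'.$$

Let the $\theta_i$ be independent and symmetric. Under $\pi_0$ let $\theta_i^2$ have law $\frac12\beta^+$. Under $\pi_1$ let it have law $\frac12\beta^-$ plus an atom of mass $\frac12$ at $u_0$. In both cases the remaining mass is put at $0$. The moments of $\theta_i$ then agree up to order $K'$.

We have $\|f_\theta\|_1=RK'N^{-1}\sum_i|\theta_i|$. Its mean is at most $5q^2R=\delta'/20$ under $\pi_0$ and at most $2qR$ under $\pi_1$. This proves (ii) and, by Markov's inequality, the first part of (i).

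Under $\pi_1$, with probability tending to one, at least $N/4$ of the $|\theta_i|$ equal $q/K'$. In that case $\|f_\theta\|_1\ge qR/4=\sqrt{\delta'R}/40$. Since $\delta'\le\sqrt{\delta'R}/100$, the second part of (i) follows.

For (iii), note that with probability at least $1-Ne^{-nw^d/3}\to1$ each cube contains at most $2nw^d$ covariates. Condition on such covariates. The data reduce by sufficiency to independent variables $N(\tau_i\theta_i,1)$ with $\tau_i^2\le2C_0L/\sigma^2$.

The density of the $i$-th mixture with respect to $N(0,1)$ is $\sum_k\tau_i^k\,\mathbb E[\theta_i^k]\,H_k/k!$, where the $H_k$ are the Hermite polynomials. By orthogonality, the total variation distance in this coordinate is at most

$$\Big(\sum_{k>K'}\frac{\tau_i^{2k}}{k!}\Big)^{1/2}\le\exp\{(e\tau_i^2-K')/2\}\le n^{-2}.$$

Summing over the $N\le n$ coordinates completes the proof. ∎

For $\delta>0$ apply the lemma with $w=h$ and $a=h/(4d)$, so that $R\asymp r_n$. Take $\delta'=\min\{\delta,10^{-4}R\}$ and $t=\delta-\delta'$ in (4.14), with independent samples and Gaussian errors. This gives $\rho_n(\delta)\gtrsim\sqrt{r_n\min\{\delta,r_n\}}$ and completes the proof of (b).

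Finally, let an estimator have maximal root mean squared error $\Delta$. Rejecting when it falls below $\delta+\rho/2$ gives error probabilities at most $4\Delta^2/\rho^2$. Thus $\rho_n(\delta)\le2\Delta/\sqrt\alpha$. Taking $\delta=r_n$ proves the lower bound in (a). ∎

### 4.5 Proof of Theorem 2.2

The differences are observations of $f$ with Gaussian errors of variance $2\sigma^2$. The reduction to two priors applies to these data as before.

Put $\bar\delta=\min\{\delta,(nL)^{-1/3}\}$. Choose a dyadic $w\asymp(\bar\delta^2/(nL))^{1/5}$ and $a=c_1\sqrt{L/(nw)}$ with $c_1\le1$. Since $\bar\delta\ge n^{-1/2}$, Lemma 4.3 applies with $C_0=1$. We have

$$R\asymp c_1(nwL)^{-1/2},\qquad\bar\delta R\asymp c_1w^2,\qquad R\gtrsim c_1\bar\delta,$$

with constants not depending on $c_1$. Let $\delta'=\min\{\bar\delta,10^{-4}R\}$ and

$$f=f_\theta+2(\delta-\delta')\mathbb 1\{x\ge1/2\}.$$

The total variation of the function $f_\theta$ equals $4\|f_\theta\|_1/w$. By Lemma 4.3(ii), its mean is $O(\sqrt{c_1})$ under both priors. Fix $c_1$ so small that it is at most $1/2$ with probability at least $0.95$.

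On this event $f$ has total variation at most $1$, and $f(0)=0$. Its positive and negative variation functions therefore form a pair $m_1,m_2$ that satisfies Assumption 1 and has difference $f$. Parts (i) and (iii) of the lemma now give $\rho_n^{\rm diff}(\delta)\ge\sqrt{\delta'R}/80\gtrsim w$. ∎

### 4.6 Proof of Proposition 2.3

We use the paired Gaussian submodel of Theorem 2.2, with all data available, and hide large values of $f$ inside steep ramps common to both curves. Choose dyadic numbers

$$w\asymp n^{-2/5}L^{2/11},\qquad u\asymp n^{-1/3}L^{-10/33}.$$

Then $n^2w^5\cdot nu^3\asymp1$ and $w^2/u\asymp\delta_n$. Divide $[0,1]$ into blocks of length $u$, and each block into $k=u/w$ intervals of length $w$. Let $\varphi_i$ be the rescaled copy of $\varphi$ on the $i$-th interval.

Independently in each block, select one interval uniformly at random. Let $S$ be continuous and piecewise linear with $S(0)=1/8$, with slope $(1+k)/4$ on selected intervals and $1/4$ elsewhere. Put

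$$m_1=S+\sum_i\theta_i\varphi_i,\qquad m_2=S-\sum_i\theta_i\varphi_i .$$

For a small $c_1\le1/4$, use the following two priors, in which all signs are independent and uniform.

- Under the first, each selected interval independently has $\theta_i=\pm u/4$ with probability $q=16c_1^2/k$. All other coefficients vanish.
- Under the second, $\theta_i=\pm c_1w$ on every interval.

Assumption 1 holds in both cases. Under the first prior $\mathbb Ed_1=2c_1^2w^2/u$, so $d_1\le\delta_n$ with probability at least $0.9$ if $c_1$ is small. Under the second, $d_1=c_1w/2$, and $\delta_n=o(w)$. Since $\psi_n(\delta_n)=2b_n$, it remains to show that the mixtures are close.

With probability tending to one, each interval contains at most $2nw$ covariates. Condition on such covariates. The blocks are then independent, and the sums $Y_{1,i}+Y_{2,i}$ have the same law under both priors.

Consider one block, and let $\chi_i$ be $k$ times the posterior probability, given the sums, that interval $i$ was selected. Two different selections give Gaussian laws of the sums whose chi-square divergence is at most $e^{Cnu^3}-1\lesssim nu^3$. By convexity of this divergence, $\mathbb E(\chi_i-1)^2\lesssim nu^3$.

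The differences reduce to variables $z_i\sim N(\tau_i\theta_i,1)$ with $\tau_i^2\lesssim nw$. Put

$$x_i=c_1^2w^2\tau_i^2,\qquad y_i=u^2\tau_i^2/16,$$

so that $qy_i/k=x_i$. These numbers are bounded by some $x\asymp c_1^2nw^3$ and $y\asymp nu^2w$, and both $kx$ and $y$ are bounded by a negative power of $n$. Define

$$G(z,t)=e^{-t/2}\cosh(\sqrt t\,z)-1=\sum_{j\ge1}\frac{t^jH_{2j}(z)}{(2j)!}.$$

Given the sums, the two densities of $(z_i)$ in the block with respect to the standard normal law are

$$\Lambda_0=1+\frac qk\sum_i\chi_iG(z_i,y_i),\qquad\Lambda_1=\prod_i\big(1+G(z_i,x_i)\big)\ge e^{-kx/2}\ge\frac12 .$$

By orthogonality of the Hermite polynomials, under the standard normal law,

$$\mathbb E(\Lambda_0-\Lambda_1)^2\lesssim x^2\sum_i\big\{(\chi_i-1)^2+\chi_i^2y^2\big\}+k^2x^4 .$$

The conditional Kullback–Leibler divergence is at most $\mathbb E[(\Lambda_0-\Lambda_1)^2/\Lambda_1]$. Average over the sums and add over the $1/u$ blocks. The divergence between the two mixtures is then at most a constant times

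$$w^{-1}x^2\,(nu^3+y^2+kx^2)\lesssim c_1^4\,n^2w^5\cdot nu^3\lesssim c_1^4 .$$

For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/4$. Hence $\rho_n(\delta_n)\gtrsim w$, as claimed. ∎
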